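\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TR}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\DT}{\Delta T}
\newcommand{\bDT}{\overline{\Delta T}}
\newcommand{\Dq}{\mathsf{D}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\CUT}{\textsf{CUT}}
\newcommand{\ALG}{\textsf{TR$p$UC}}
\newcommand{\algobox}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1}#2}}\end{center}}

\title{A trust-region algorithm with inexact evaluations whose complexity
is nearly independent of nonlinear changes of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

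\begin{document}
\maketitle

\begin{abstract}
An algorithm for nonconvex minimization is described that uses inexact values
of the objective function and of its first $p$ derivatives. It satisfies the
known evaluation bounds for approximate minimizers of arbitrary order, but with
Lipschitz constants measured after the best change of variables and in the best
norm, neither of which it is told. The change of variables may be nonlinear,
provided its coordinate vector fields lie in a given space of dimension $m$.
The price is a factor polynomial in $m$, and an additive term polynomial in $m$
and in the \emph{logarithm} of the conditioning. In fixed dimension, all
changes of variables with uniformly analytic coordinate fields are handled at
polylogarithmic cost. Lower bounds show that an additive term is unavoidable,
and that analyticity cannot be replaced by finite smoothness.
\end{abstract}

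\noindent\textbf{Keywords:} nonconvex optimization, evaluation complexity,
variable scaling, nonlinear changes of variables, inexact evaluations.

\section{Introduction: motivation, background and definitions}

This paper is concerned with the problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is smooth and possibly nonconvex, and in which $f$ and its
derivatives of orders one to $p$ are only available approximately.
Regularization methods of degree $p$ bring the norm of the gradient below
$\epsilon$ within
\begin{equation}\label{classical}
O\big((f(x_0)-\flow)\,L^{1/p}\epsilon^{-(p+1)/p}\big)
\end{equation}
evaluations, where $\flow$ is a lower bound on $f$ and $L$ is the Lipschitz
constant of $\nabla^pf$ \cite{BGMST}. No better dimension-free bound exists
\cite{CDHS}, and for $p=2$ the bound is already optimal in logarithmic
dimension \cite{Wu}. The theory has been extended to minimizers of any order
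\cite{CGT} and to inexact evaluations \cite{BGMT,CGTtr}. Gould and Toint
\cite{GT} obtain these extensions by controlling the relative error on the
Taylor decrement, and recommend this control because it does not depend on how
the variables are scaled. Their complexity bound, like \eqref{classical},
nevertheless depends polynomially on the scaling through $L$. We ask here
whether the complexity itself can be freed from the choice of variables.

Linear scalings are only part of this question. Consider the Rosenbrock-like
function
\begin{equation}\label{example}
f(x)=(x_1-1)^2+\sqrt{1+M^2(x_2-x_1^2)^2}
\end{equation}
for large $M$. In the variables $u_1=x_1$, $u_2=M(x_2-x_1^2)$ it does not depend
on $M$ at all. No linear scaling achieves this. Indeed, the derivative of order
$p+1$ along a unit vector $v$ is a fixed nonzero function of $u_2$ times
$M^{p+1}(v_2-2x_1v_1)^{p+1}$, plus $O(M^p)$, so that for \emph{every} $v$ it
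reaches the order $M^{p+1}$ somewhere in the valley. One would like an
algorithm that behaves as if it knew the variables $u$.

When a suitable geometry is known, it can be used: see \cite{GrT} for general
norms and \cite{ABBC} for steps along a given retraction. When it is unknown,
the closest work that we are aware of is that of Kunstner, Portella, Schmidt
and Harvey \cite{KPSH}. They use cutting planes to match the best diagonal
preconditioner for gradient descent within a factor $\sqrt{2n}$ on strongly
convex functions, and note that it is unclear how to obtain cuts without
convexity. Online learning has also been used to tune matrix preconditioners of
first-order methods \cite{GCYU,HS}. These works concern linear scalings. An
unknown nonlinear change of variables appears in the study of hidden convexity
\cite{FHH}, where the bounds are polynomial in its conditioning. We obtain a
polylogarithmic dependence, without convexity, for every degree $p$ and every
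optimality order $q\le p$.

Some definitions are needed to make this precise. We write $|\cdot|$ for the
Euclidean norm and the induced tensor norms, and $\|\cdot\|$ for an arbitrary
norm. For a function $g$, let
\[
\DT_{g,j}(u,v)=-\sum_{i=1}^j\frac1{i!}\nabla^ig(u)[v]^i
\qquad\text{and}\qquad
\phi_{g,j}^{\delta}(u)=\max_{\|v\|\le\delta}\DT_{g,j}(u,v).
\]
As in \cite{CGT,GT}, given $\epsilon\in(0,1]^q$, the point $u$ is an
\emph{$\epsilon$-approximate minimizer of order $q$} of $g$ if there are radii
$\delta_j\in(0,1]$ such that
\begin{equation}\label{opt}
\phi_{g,j}^{\delta_j}(u)\le\epsilon_j\,\delta_j^j/j!\qquad(j=1,\dots,q).
\end{equation}
An \emph{evaluation} returns $f$, or its derivatives of orders one to $p$, at
one point and with an absolute accuracy chosen by the algorithm. This is the
explicit dynamic accuracy framework of \cite{GT}. The errors are otherwise
arbitrary and may depend on the past. Computed quantities carry an overbar.

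Our steps follow curves. We are given a \emph{dictionary} of vector fields
$X_1,\dots,X_m$, and set $X_\theta=\sum_i\theta_iX_i$ for $\theta\in\R^m$. We
write $X_\theta f=\nabla f[X_\theta]$, denote by $e^{tX_\theta}x$ the trajectory
of $X_\theta$ starting at $x$, and put $\psi_{x,\theta}(t)=f(e^{tX_\theta}x)$.
The Taylor decrement of $\psi_{x,\theta}$ between $0$ and $1$ is
\begin{equation}\label{DT}
\DT(x,\theta)=-\sum_{j=1}^p\frac1{j!}\,(X_\theta^jf)(x).
\end{equation}
This polynomial in $\theta$ involves $f$ only through
$\nabla f(x),\dots,\nabla^pf(x)$.

Let $r=p+1$. We are also given a closed set $\Omega\ni x_0$ and a number
$\kappa\ge1$, and $\Omega^+$ is the set of points at distance less than
$1/\kappa$ from $\Omega$. The following assumptions hold throughout.
\begin{description}
\item[f.D0pL:] $f\in C^p(\Omega^+)$, and $f,\nabla f,\dots,\nabla^pf$ are
$\kappa$-Lipschitz on every ball in $\Omega^+$.
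\item[f.Bb:] $f\ge\flow$ on $\Omega$.
\item[X.Db:] The fields are $C^r$ on $\Omega^+$, where
$|\nabla^jX_\theta|\le\kappa|\theta|$ for $0\le j\le r$.
\end{description}
For $\Omega=\R^n$ and the $n$ constant coordinate fields, these are the
assumptions of \cite{GT}. The number $\kappa$ measures how badly the problem is
scaled. A gross overestimate will do, as only its logarithm will matter.

A \emph{change of variables} is a $C^r$ diffeomorphism $\Phi$ from an open set
$\mathcal U\subseteq\R^n$ onto $\Omega^+$, together with a norm $\|\cdot\|$, for
which $\Omega$ is not an active constraint:
\begin{equation}\label{margin}
\Phi(u)\in\Omega,\quad f(\Phi(u))\le f(x_0),\quad\|v\|\le1
\quad\Longrightarrow\quad u+v\in\Phi^{-1}(\Omega).
\end{equation}
Its \emph{coordinate fields} $\Xi_v$ are given by
$\Xi_v(\Phi(u))=\nabla\Phi(u)v$. It is \emph{spanned by the dictionary} if
$\Xi_v=X_{\theta(v)}$ for a linear map $\theta(\cdot)$ with
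$|\theta(v)|\le\kappa\|v\|$. Subject to this bound, the constant fields ($m=n$)
span all linear changes of variables, with all norms. On a bounded region, the
polynomial fields of degree at most two ($m=O(n^3)$) also span that used for
\eqref{example}, as well as logarithmic, logistic and projective scalings, each
composed on either side with arbitrary affine maps. Fields of degree at most
$D(D-1)$ span every $\Phi$ which, like its inverse, is polynomial of degree at
most $D$.

Our main result is Theorem~\ref{main}. For $q=1$ it gives the bound
\[
O\big(m^{\frac{p+1}{2p}}(f(x_0)-\flow)\,L^{1/p}\epsilon^{-(p+1)/p}\big)
+\mathrm{poly}\big(m,\log(\kappa L/\epsilon)\big),
\]
where $L$ is now the Lipschitz constant of $\nabla^p(f\circ\Phi)$. A single run
serves all changes of variables spanned by the dictionary. For each of them,
the final iterate is close to an approximate minimizer of $f\circ\Phi$, which
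can be computed from $\Phi$ and its norm without further evaluations.
Corollary~\ref{analytic} treats analytic changes of variables, and
Theorem~\ref{lower} gives lower bounds.

\section{Learning from an unsuccessful step}

Fix a target decrease $\eta\in(0,1]$ and a failure probability
$\beta\in(0,\frac12]$, and let
\[
\Lambda=\frac{m\kappa}{\eta\beta},\qquad N=\binom{m+p}{r}\le m^r .
\]
Thus $N$ is the dimension of the space of forms (homogeneous polynomials) of
degree $r$ on $\R^m$. The letters $c$ and $C$ denote positive constants that
depend only on $p$ and may change from line to line.

Let $\rho(\theta)$ be the smallest Lipschitz constant of
$\psi_{y,\theta}^{(p)}$ that is valid for all arcs of trajectories in
$\Omega^+$. By the product rule, $\rho(\theta)\le C\kappa^{r+1}|\theta|^r$. The
steps with which we wish to compete form the unknown set
\begin{equation}\label{K}
\K=\big\{\theta\in\R^m:\ |\theta|\le\kappa,\ \ \rho(\theta)\le\eta/\sqrt N\big\},
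\end{equation}
which contains a ball of radius $\Lambda^{-C}$ about the origin. We call
$\theta$ \emph{feasible at $x$} if $e^{tX_\theta}x\in\Omega$ for $0\le t\le1$.

In this section, $\TR$ is a known compact set with
$\K\subseteq\TR\subseteq\{|\theta|\le\kappa\}$. We suppose that
$\theta_*\in\TR$ is feasible at $x$, but that its decrement was badly
predicted:
\begin{equation}\label{failure}
f(e^{X_{\theta_*}}x)-f(x)+\DT(x,\theta_*)\ge52\,C_0\,\eta,
\end{equation}
where $C_0$ is the constant in \eqref{C0} below. Our aim is to compute a
\emph{cut}, that is a form $Q$ of degree $r$ with
\begin{equation}\label{cut}
|Q|\le1\ \text{ on }\K\qquad\text{and}\qquad\max_{\TR}|Q|\ge3\sqrt N .
\end{equation}
A multiple of $\theta\mapsto(X_\theta^rf)(z)$, for a well-chosen $z$, is the
natural candidate. However, $\nabla^rf$ need not exist at $z$ and has no modulus
of continuity, so that difference quotients in a few directions say nothing
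about the other directions. Most of the section deals with this difficulty.

We divide $f$ by $\eta$, leaving $\Lambda$ unchanged, and so take $\eta=1$ until
the end of the section. We use the parameters
\[
\tau=\frac1{72\sqrt N(4rm)^r},\qquad
J=\big\lceil C_1m^{7r+4}b^{2r^2+4}\big\rceil,\qquad
b=\lceil C_2\log\Lambda\rceil ,
\]
where first $C_1$ and then $C_2$ are chosen large enough in terms of $p$. In
particular,
\begin{equation}\label{small}
\Lambda^C2^{-b}\le1/J
\end{equation}
for each of the finitely many exponents $C$ for which this is invoked. None of
them depends on $C_1$ or $C_2$.

\subsection{Localizing the failure}

Let $\Delta_af(y)=f(y+a)-f(y)$ and, for a function of one variable, let
$\Dq_h\psi=h^{-r}\Delta_h^r\psi$. The modulus of this quotient is at most the
Lipschitz constant of $\psi^{(p)}$. Since $\Delta_{2h}=(2+\Delta_h)\Delta_h$,
\begin{equation}\label{refine}
\Dq_{2h}\psi(t)=\sum_{j=0}^r2^{-r}\binom rj\,\Dq_h\psi(t+jh).
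\end{equation}

\begin{lemma}\label{locate}
If \eqref{failure} holds, then $Cb$ evaluations of $f$ suffice to find
$z\in\Omega$ such that $|\Dq_h\psi_{z,\theta_*}(0)|\ge49$ for $h=2^{-b}/p$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_{x,\theta_*}$ and $t_\ell=2^{-\ell}/p$. Let $P_\ell$ be the
polynomial of degree at most $p$ that interpolates $\psi$ at
$0,t_\ell,\dots,pt_\ell$. Then $P_0(1)=\psi(1)$, while
$P_\ell(1)\to f(x)-\DT(x,\theta_*)$. For $\ell\ge1$, let
$M_\ell=\max_{0\le j<p}|\Dq_{t_\ell}\psi(jt_\ell)|\le\Lambda^C$.

The values $(\psi-P_\ell)(jt_\ell)$ vanish for $j\le p$ and have the same $r$-th
differences as $\psi$. They are therefore bounded by $Ct_\ell^rM_\ell$ for
$j\le2p$. As $P_{\ell-1}-P_\ell$ interpolates these values for even $j$,
Lagrange's formula gives
\begin{equation}\label{C0}
|P_{\ell-1}(1)-P_\ell(1)|\le Ct_\ell^{-p}\,t_\ell^rM_\ell\le C_0\,2^{-\ell}M_\ell ,
\end{equation}
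where $C_0$ depends only on $p$. Summing over $\ell$ and using \eqref{failure}
and \eqref{small}, we obtain $\max_{\ell\le b}M_\ell\ge51$.

Compute the $bp$ quotients concerned with errors at most $1/b$, and select the
largest in modulus. Then repeatedly replace it by the largest, computed in the
same way, of the $r+1$ quotients on the right of \eqref{refine}, until the mesh
is $t_b$. All nodes stay in $[0,1]$, and each of the at most $b$ selections
loses at most $2/b$. If the last quotient is based at $t$, take
$z=e^{tX_{\theta_*}}x$.
\end{proof}

Near $z$, the curves may be replaced by straight lines. Let $T_y$ be the Taylor
polynomial of degree $p$ of $f$ at $y$. One evaluation of the derivatives at
$z$, with accuracy $\Lambda^{-C}$, yields a form $F$ of degree $r$ such that
$|F(\theta)-(X_\theta^rT_z)(z)|\le1/(2\sqrt N)$ for $|\theta|\le\kappa$. Define
\[
w_\theta=X_\theta(z),\qquad
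A_h(y,\theta)=h^{-r}\Delta^r_{hw_\theta}f(y)+F(\theta).
\]

\begin{lemma}\label{freeze}
There is a radius $\varrho=\Lambda^{-C}$ such that, whenever $|y-z|\le\varrho$,
$0<h\le\varrho$ and $|\theta|\le\kappa$,
\[
|A_h(y,\theta)-\Dq_h\psi_{y,\theta}(0)|\le1/\sqrt N .
\]
In particular $|A_h(y,\theta)|\le\Lambda^C$, and $|A_h(y,\theta)|\le2/\sqrt N$ if
$\theta\in\K$.
\end{lemma}

\begin{proof}
For small $\varrho$, all points below are within distance $1/\kappa$ of $z$. For
$0\le t\le rh$, the points $e^{tX_\theta}y$ and $y+tw_\theta$ are within
$\Lambda^C\varrho h$ of each other. Both lie in a ball of radius $\Lambda^Ch$
about $y$, on which $|\nabla(f-T_y)|\le\Lambda^Ch^p$. The $r$-th difference
quotients of $f-T_y$ along the curve and along the line thus differ by at most
$\Lambda^C\varrho$.

The quotient of $T_y$ along the line is zero. Along the curve it is within
$\Lambda^Ch$ of $(X_\theta^rT_y)(y)$, because
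$|X_\theta^{r+1}T_y|\le\Lambda^C$. Finally, $y\mapsto(X_\theta^rT_y)(y)$ only
involves derivatives of $f$ and $X_\theta$ of order at most $p$, and is
therefore $\Lambda^C$-Lipschitz. The total error is at most
$\Lambda^C\varrho+1/(2\sqrt N)$, and we choose $\varrho$ accordingly.
\end{proof}

\subsection{The \CUT\ algorithm}

Let $\W=\{w_\theta:\theta\in\R^m\}$ and $d=\dim\W\le m$. Lemma~\ref{locate}
shows that $d\ge1$. Choose $\theta_1,\dots,\theta_d\in\TR$ to maximize the
volume spanned by the vectors $e_i=w_{\theta_i}$ (an Auerbach basis, or
barycentric spanner \cite{AK}). For the rest of the section we work in $z+\W$,
using coordinates in this basis. By Cramer's rule,
\begin{equation}\label{spanner}
w_\theta\in[-1,1]^d\qquad\text{for all }\theta\in\TR .
\end{equation}
For a multi-index $\alpha$, let
$\Delta_h^\alpha=\prod_i\Delta_{he_i}^{\alpha_i}$. Newton's interpolant of
total degree $r$ is
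\begin{equation}\label{newton}
P_{y,h}(y+hv)=\sum_{|\alpha|\le r}\binom v\alpha\Delta_h^\alpha f(y),
\qquad\binom v\alpha=\prod_i\binom{v_i}{\alpha_i}.
\end{equation}
A \emph{witness of strength $\mu$} is a triple $(y_0,h_0,\theta_0)$ with
$\theta_0\in\TR$ and $|A_{h_0}(y_0,\theta_0)|\ge\mu$. Our procedure looks either
for a stronger witness, or for a scale at which $f$ is close to a polynomial.

\algobox{Algorithm 2.1: Compute a cut (\CUT)}{
\begin{description}
\item[Step 0: Initialization.] Compute $z$, $F$ and $\theta_1,\dots,\theta_d$.
Set $(y_0,h_0,\theta_0)=(z,2^{-b}/p,\theta_*)$ and $\mu=48$.

\item[Step 1: Look for a stronger witness.] Let $h_\ell=2^{-\ell}h_0$. Draw
$Y_0$ uniformly in $y_0+h_b[0,1]^d$, and set
\[
Y_\ell=Y_{\ell-1}+\nu_\ell h_\ell w_{\theta_0}\qquad(\ell=1,\dots,J),
\]
where the $\nu_\ell$ are independent binomial$(r,\frac12)$ variables. Compute
$A_{h_\ell}(Y_\ell,\theta_i)$ for $0\le\ell\le J$ and $0\le i\le d$. If one of
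the computed values exceeds $3\mu$ in modulus, take $(Y_\ell,h_\ell,\theta_i)$
as the new witness, double $\mu$ and repeat Step~1.

\item[Step 2: Fit and test.] Draw $\ell$ uniformly in $\{3b,\dots,J-b\}$.
Compute an approximation $\overline P$ of $P_{Y_\ell,h_\ell}$ from
\eqref{newton}, and set
\[
G(\theta)=\nabla^r\overline P\,[w_\theta]^r+F(\theta).
\]
Then draw $b$ independent uniform points in $Y_\ell+h_\ell[0,1]^d$. If
$|\overline f-\overline P|\le2\tau\mu h_\ell^r$ at all of them and
$|G(\theta_0)|\ge\mu/4$, return $Q=12\sqrt N\,G/\mu$. Otherwise go to Step~1.
\end{description}}

Function values in Steps~1 and~2 are requested with accuracy
$c\,m^{-r}\tau h_J^r$. The errors on the $A_{h_\ell}$ are then at most one, and
those on $f$ and on $P_{Y_\ell,h_\ell}$ are at most $\frac12\tau h_\ell^r$ in
$Y_\ell+h_\ell[-r,r]^d$. By Lemmas~\ref{locate} and~\ref{freeze}, the initial
triple is a witness of strength $\mu$, and Step~1 preserves this property.

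All points used with a given witness, in the algorithm or in its analysis, are
within $\Lambda^Ch_0\le\Lambda^C2^{-b}$ of $y_0$. As long as Lemma~\ref{freeze}
applies, $\mu\le\Lambda^C$, so that the witness changes at most $C\log\Lambda$
times. For large $C_2$, no point therefore ever leaves the range of that lemma.

We call one execution of Step~1, followed by Step~2 if it is reached, a
\emph{pass}. Probabilities in the next two lemmas are conditional on all
earlier passes.

\begin{lemma}\label{sound}
The probability that a pass returns a form which is not a cut is at most
$e^{-b/(4r+4)}$.
\end{lemma}

\begin{proof}
A returned form satisfies $|Q(\theta_0)|\ge3\sqrt N$. Call a point of the cube
$Y_\ell+h_\ell[0,1]^d$ \emph{bad} if $|f-\overline P|>3\tau\mu h_\ell^r$ there.
A bad point fails the test. If the bad points fill a fraction at least
$1/(4r+4)$ of the cube, the probability of returning is thus at most
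$e^{-b/(4r+4)}$.

Suppose that they fill less. Let $\theta\in\K\subseteq\TR$ and
$h=h_\ell/(2rm)$. By \eqref{spanner}, the points $y+jhw_\theta$, $0\le j\le r$,
all lie in the cube for a fraction at least $(1-\frac1{2m})^d\ge\frac12$ of its
points $y$. They include a bad point for a fraction at most $\frac14$. For some
$y$, all of them are therefore in the cube and none is bad, so that
\[
|G(\theta)-A_h(y,\theta)|=h^{-r}\big|\Delta^r_{hw_\theta}(\overline P-f)(y)\big|
\le3\tau\mu(4rm)^r=\frac{\mu}{24\sqrt N}.
\]
Lemma~\ref{freeze} and $\mu\ge48$ now give $|G(\theta)|\le\mu/(12\sqrt N)$, that
is $|Q(\theta)|\le1$.
\end{proof}

The next result is the core of the argument. It combines three known ideas: an
energy argument of the kind used in quantitative differentiation \cite{Dor},
the identity behind Marchaud's inequality \cite{DL}, and the passage from tests
along axes to closeness to a polynomial, as in low-degree testing \cite{BFL}.

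\begin{lemma}\label{progress}
A pass doubles $\mu$ or returns with probability at least $1/J$.
\end{lemma}

\begin{proof}
Divide $f$ and $F$ by $\mu$, so that $\mu=1$. We may assume that
\begin{equation}\label{rare}
\Prob\big(|A_{h_\ell}(Y_\ell,\theta_i)|>4\text{ for some }\ell\text{ and }i\big)\le1/J,
\end{equation}
since this event forces a doubling. We regard the random choices of Step~2 as
made in all cases.

Each $Y_\ell$ is the sum of a uniform variable on a cube of side $h_b$ and of an
independent offset, and $|Y_\ell-Y_{2b}|_\infty\le rh_{2b}$ for $\ell\ge2b$.
Hence, for $\ell,\ell'\ge2b$ and any fixed $a$ with $|a|_\infty\le Ch_{2b}$,
\begin{equation}\label{shift}
\text{the laws of $Y_\ell+a$ and $Y_{\ell'}$ are within $Cm2^{-b}\le1/J$ in total variation.}
\end{equation}
Let $Y=Y_{2b}$ and $Z_{\alpha,\ell}(y)=h_\ell^{-r}\Delta_{h_\ell}^\alpha f(y)$.
For a random variable $Z$, put $[Z]=\E\min(1,|Z|)$. This quantity is
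subadditive, and $[\lambda Z]\le\max(1,|\lambda|)[Z]$. Finally, let
$s_\alpha=\sum_{\ell=2b+1}^J[Z_{\alpha,\ell}(Y)]$.

\medskip\noindent$\bullet$ \emph{The witness survives at every scale.}
By \eqref{refine}, $M_\ell=A_{h_\ell}(Y_\ell,\theta_0)$ is a martingale. The
function $A_{h_0}(\cdot,\theta_0)$ is $(\Lambda^C/h_0)$-Lipschitz, because
$\nabla^pf$ is Lipschitz. After a change of sign if needed, \eqref{small} thus
gives $M_0\ge0.9$.

Let $\ell_*$ be the first $\ell<J$ at which one of the $r+1$ possible values of
$M_{\ell+1}$ exceeds $4$ in modulus, with $\ell_*=J$ if there is none. Each
possible value has probability at least $2^{-r}$, so $\Prob(\ell_*<J)\le2^r/J$
by \eqref{rare}. Given $\ell_*>0$, the stopped martingale is bounded by $4$ and
has mean at least $0.9$. It is therefore at least $\frac12$ with probability at
least $0.4/3.5$. For large $C_1$, it follows that
\begin{equation}\label{signal}
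\Prob(|M_\ell|\ge\tfrac12)\ge\tfrac1{10}\qquad(0\le\ell\le J).
\end{equation}

\noindent$\bullet$ \emph{Differences of order $r+1$ along an axis are small at
most scales.} Fix $i\in\{1,\dots,d\}$ and let
$a_\ell(y)=A_{h_\ell}(y,\theta_i)$ and
$\mathcal E_\ell=\E\min(a_\ell(Y)^2,16)$. Let $\ell>2b$. By \eqref{refine},
$a_{\ell-1}(Y)$ is the binomial average of the values $a_\ell(Y+jh_\ell e_i)$,
$0\le j\le r$. By \eqref{rare} and \eqref{shift}, these all lie in $[-4,4]$
except with probability $C/J$. Their variance under the binomial weights is at
least
\[
2^{-r-1}\big(a_\ell(Y+h_\ell e_i)-a_\ell(Y)\big)^2
=2^{-r-1}Z_{(r+1)e_i,\ell}(Y)^2 .
\]
Taking expectations and using \eqref{shift} again, we obtain
\[
2^{-r-1}[Z_{(r+1)e_i,\ell}(Y)]^2\le\mathcal E_\ell-\mathcal E_{\ell-1}+C/J .
\]
The right-hand sides sum to at most $C$, and the Cauchy--Schwarz inequality
gives $s_{(r+1)e_i}\le C\sqrt J$. If $\alpha_i\ge r+1$ and $|\alpha|\le C$, then
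$Z_{\alpha,\ell}$ is a bounded combination of translates of
$Z_{(r+1)e_i,\ell}$. By \eqref{shift},
\begin{equation}\label{pure}
s_\alpha\le C\sqrt J\qquad\text{if }\max_i\alpha_i\ge r+1\text{ and }|\alpha|\le C .
\end{equation}

\noindent$\bullet$ \emph{The same is true of mixed differences.} Let
$r<|\alpha|\le C$. Expanding
$\Delta_{2h}^\alpha=\prod_i(2+\Delta_{he_i})^{\alpha_i}\Delta_h^\alpha$ gives
\[
|Z_{\alpha,\ell}|\le2^{r-|\alpha|}|Z_{\alpha,\ell-1}|
+C\sum_{0\ne\alpha'\le\alpha}|Z_{\alpha+\alpha',\ell}| .
\]
For $\ell\ge3b$, apply this inequality $b$ times. Since
$2^{r-|\alpha|}\le\frac12$ and $|Z_{\alpha,\ell-b}|\le\Lambda^C$, the remaining
term of index $\alpha$ is at most $1/J$. Summing over $\ell$, and bounding each
term with $\ell<3b$ by one, we find
\[
s_\alpha\le b+1+Cb\sum_{0\ne\alpha'\le\alpha}s_{\alpha+\alpha'} .
\]
Start from $|\alpha|=r+1$ and use this recursion until \eqref{pure} applies.
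Each use increases $|\alpha|$ and preserves the support of $\alpha$, which has
at most $r+1$ elements. After at most $r^2$ uses, some entry exceeds $r$. Hence
$s_\alpha\le Cb^{r^2}\sqrt J$. Setting
$\xi_\ell=1/J+\sum_{|\alpha|=r+1}[Z_{\alpha,\ell}(Y)]$, we conclude that
\begin{equation}\label{mixed}
\sum_{\ell=2b+1}^J\xi_\ell\le Cm^{r+1}b^{r^2}\sqrt J .
\end{equation}

\noindent$\bullet$ \emph{The interpolant is accurate.} Consider two elementary
moves of the base point and the mesh in \eqref{newton}. By Pascal's rule,
\[
(P_{y+he_i,h}-P_{y,h})(y+hv)
=\sum_{|\alpha|=r}\binom{v-e_i}{\alpha}\Delta_h^{\alpha+e_i}f(y).
\]
Similarly, substituting $\Delta_{2he_i}=(2+\Delta_{he_i})\Delta_{he_i}$
expresses $(P_{y,2h}-P_{y,h})(y+hv)$ in terms of the $\Delta_h^\alpha f(y)$ with
$|\alpha|\le2r$. Those with $|\alpha|\le r$ cancel, because both interpolants
reproduce polynomials of degree $r$. For $|v|_\infty\le C$, either move
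therefore changes the value at $y+hv$ by a sum of at most $Cm^r$ terms. Each
term is a bounded multiple of some $\Delta_h^\alpha f(y+a)$ with $|\alpha|=r+1$
and $|a|_\infty\le Ch$.

Now fix $v\in[-r,r]^d$ and $3b\le\ell\le J-b$. Let $y^*=Y+h_\ell v$ and
$y^{(j)}=Y+h_{\ell+j}\lfloor2^jv\rfloor$. Pass from $(Y,h_\ell)$ to
$(y^{(0)},h_\ell)$, and then successively to $(y^{(j)},h_{\ell+j})$ for
$j=1,\dots,b$. This takes at most $Cm$ elementary moves at each mesh, during
which $y^*$ stays within $C$ meshes of the base point in every coordinate. The
last interpolant reproduces the Taylor polynomial $T_{y^{(b)}}$, so its error
at $y^*$ is at most $\Lambda^Ch_{\ell+b}^r\le h_\ell^r/J$. Using \eqref{shift}
for each term, and once more to replace $Y$ by $Y_\ell$, we obtain
\[
\big[h_\ell^{-r}(f-P_{Y_\ell,h_\ell})(Y_\ell+h_\ell v)\big]
\le Cm^{r+1}\sum_{\ell'=\ell}^{\ell+b}\xi_{\ell'} .
\]
By \eqref{mixed}, the average of the right-hand side over $\ell$ is at most
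$\xi=Cm^{2r+2}b^{r^2+1}/\sqrt J$.

\medskip\noindent$\bullet$ \emph{Conclusion.} Consider the $b$ test points and
the points $Y_\ell+jh_\ell w_{\theta_0}$, $0\le j\le r$. By Markov's
inequality, the probability that $|f-P_{Y_\ell,h_\ell}|>\tau h_\ell^r$ at one of
them is at most $(b+r+1)\xi/\tau\le C/\sqrt{C_1}\le\frac1{20}$. In view of
\eqref{signal}, with probability at least $\frac1{20}\ge1/J$ this does not
happen and $|M_\ell|\ge\frac12$. All test points then pass, and
$|G(\theta_0)-M_\ell|\le2^{r+1}\tau\le\frac14$. The pass therefore returns,
unless it has already doubled $\mu$.
\end{proof}

We now collect these results, and add a much simpler one for slightly smoother
functions.

\begin{lemma}\label{cutcost}
Suppose that $\K\subseteq\TR$ and that \eqref{failure} holds.
\begin{enumerate}
\item[(i)] For any constant $C_3$, one may choose $C_2$ so that, with
probability at least $1-\Lambda^{-C_3}$, \CUT\ returns a cut after at most
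$Cmb^2J^2$ evaluations. No accuracy finer than $2^{-CbJ}$ is requested.
\item[(ii)] If $\nabla^rf$ exists and is $\kappa$-Lipschitz on every ball in
$\Omega^+$, a cut can be computed deterministically from $C(m+\log\Lambda)$
evaluations with accuracy $\Lambda^{-C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{progress}, a given value of $\mu$ is used for more than $bJ$
passes with probability at most $e^{-b}$. There are thus at most $Cb^2J$
passes, except with probability $Cbe^{-b}$, and each needs at most $CmJ$
evaluations. By Lemma~\ref{sound}, one of them returns an incorrect form with
probability at most $Cb^2Je^{-b/(4r+4)}$. The two probabilities sum to less
than $\Lambda^{-C_3}$ for large $C_2$. Each change of witness reduces $h_0$ by
a factor at most $2^J$. This proves (i).

In case (ii), differences of $\nabla^pf$ along an orthonormal basis of $\W$,
with stepsize $\Lambda^{-C}$, give a form $G$ with
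$|G(\theta)-(X_\theta^rf)(z)|\le1/\sqrt N$ for $|\theta|\le\kappa$. Then
$|G|\le2/\sqrt N$ on $\K$. As $X_{\theta_*}^rf$ is $\Lambda^C$-Lipschitz,
Lemma~\ref{locate} gives $|G(\theta_*)|\ge47$. Hence $\frac12\sqrt N\,G$ is a
cut.
\end{proof}

\section{The \ALG\ algorithm}

We return to a general $\eta$. The algorithm is a trust-region method in the
parameter $\theta$. Its trust region is a level set of a polynomial of degree
$2r$, whose shape is corrected after each unsuccessful step.

\algobox{Algorithm 3.1: Trust-region algorithm for unknown coordinates (\ALG)}{
\begin{description}
\item[Step 0: Initialization.] The point $x_0$, the dictionary, $\Omega$,
$\kappa$, $\eta$ and $\beta$ are given. Set $\gamma=6+52C_0$,
$R_0(\theta)=(|\theta|/\kappa)^{2r}$ and $k=0$.

\item[Step 1: Step calculation and termination test.] Unless they are already
available, evaluate the derivatives at $x_k$ so that
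\begin{equation}\label{acc}
|\bDT(x_k,\theta)-\DT(x_k,\theta)|\le\eta\qquad\text{for }|\theta|\le\kappa .
\end{equation}
Let $\theta^{(k)}$ maximize $\bDT(x_k,\cdot)$ among the elements of
\[
\TR_k=\{\theta:\ |\theta|\le\kappa,\ R_k(\theta)\le1\}
\]
that are feasible at $x_k$. If $\bDT(x_k,\theta^{(k)})\le\gamma\eta$, terminate
with $x_\eta=x_k$.

\item[Step 2: Acceptance test.] Let $x_k^+=e^{X_{\theta^{(k)}}}x_k$, and obtain
$\overline f(x_k)$ and $\overline f(x_k^+)$ with accuracy $\eta$. If
$\overline f(x_k)-\overline f(x_k^+)\ge3\eta$, the iteration is
\emph{successful}: set $x_{k+1}=x_k^+$ and $R_{k+1}=R_k$, increase $k$ and go
to Step~1.

\item[Step 3: Trust-region update.] Otherwise, compute $Q_k$ by applying \CUT\
to $x_k$, $\theta^{(k)}$ and $\TR_k$. Set $x_{k+1}=x_k$ and
\begin{equation}\label{update}
R_{k+1}=\Big(1-\frac1{2N}\Big)R_k+\frac1{2N}\,Q_k^2 .
\end{equation}
Increase $k$ and go to Step~1.
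\end{description}}

\noindent Some comments may be helpful.
\begin{itemize}
\item Derivatives with absolute accuracy $c\,\eta\kappa^{-2p}$ ensure
\eqref{acc}. Every trial step then satisfies the relative error condition
$|\bDT-\DT|\le\omega\bDT$ of \cite{GT}, with $\omega=1/\gamma$.
\item The maximization in Step~1 is over a compact set containing the origin.
It requires no evaluation, but it is a global problem, and we make no claim
about its arithmetic cost.
\item The update \eqref{update} is the rank-one update used for ellipsoidal
rounding \cite{Kha}. A diagonal version is applied to preconditioners in
\cite{KPSH}. Here it acts on the tensors $\theta^{\otimes r}$, for which cuts
are linear inequalities. Neither $\K$ nor $\TR_k$ need be convex, and the
algorithm never identifies a change of variables.
\end{itemize}

The next lemma replaces the usual bound on the number of unsuccessful
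iterations.

\begin{lemma}\label{unsucc}
As long as all calls to \CUT\ have returned cuts, $\K\subseteq\TR_k$, the
condition \eqref{failure} holds at every unsuccessful iteration, and at most
$CN\log\Lambda$ calls have been completed.
\end{lemma}

\begin{proof}
The inequality $R_k\le1$ on $\K$ holds for $k=0$, and is preserved by
\eqref{cut} and \eqref{update}. At an unsuccessful iteration,
$\DT(x_k,\theta^{(k)})>(\gamma-1)\eta$ and $f(x_k)-f(x_k^+)<5\eta$, which gives
\eqref{failure}.

Identify the symmetric tensors of order $r$ with Euclidean $\R^N$. Write
$Q_k(\theta)=\langle\widehat Q_k,\theta^{\otimes r}\rangle$ and
$R_k(\theta)=\langle\theta^{\otimes r},V_k\theta^{\otimes r}\rangle$, where
$V_0=\kappa^{-2r}I$ and, at unsuccessful iterations,
$V_{k+1}=(1-\frac1{2N})V_k+\frac1{2N}\widehat Q_k\widehat Q_k^T$. The second
part of \eqref{cut} and the Cauchy--Schwarz inequality give
$\widehat Q_k^TV_k^{-1}\widehat Q_k\ge9N$. Therefore
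\[
\frac{\det V_{k+1}}{\det V_k}
\ge\Big(1-\frac1{2N}\Big)^N\Big(1+\frac{9N}{2N-1}\Big)\ge2 .
\]
On the other hand, $|Q_k|\le1$ on a ball of radius $\Lambda^{-C}$, so that
$|\widehat Q_k|\le\Lambda^C$ by polarization. As $V_k$ is a convex combination
of $V_0$ and of matrices $\widehat Q_i\widehat Q_i^T$, we have
$\det V_k\le\Lambda^{CN}$. The result follows from
$\det V_0\ge\Lambda^{-2rN}$.
\end{proof}

\section{Evaluation complexity for the \ALG\ algorithm}

\subsection{The outcome of the algorithm}

Our first bound makes no reference to a change of variables. Let
\begin{equation}\label{overhead}
E=(m\log(2\Lambda))^{C}+C
\end{equation}
for a sufficiently large constant $C$.

\begin{theorem}\label{intrinsic}
With probability at least $1-\beta$, the \ALG\ algorithm terminates after at
most
\[
\frac{2(f(x_0)-\flow)}{\eta}+E
\]
evaluations, none with an accuracy finer than $2^{-E}$, at a point
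$x_\eta\in\Omega$ such that $f(x_\eta)\le f(x_0)$ and
\begin{equation}\label{final}
\bDT(x_\eta,\theta)\le\gamma\eta\qquad
\text{for every }\theta\in\K\text{ that is feasible at }x_\eta .
\end{equation}
Under the additional assumption of Lemma~\ref{cutcost}(ii), the same holds for
a deterministic algorithm, with $E=CN(m+\log\Lambda)\log\Lambda$ and accuracies
no finer than $\Lambda^{-C}$.
\end{theorem}

\begin{proof}
Let $U\le CN\log\Lambda$ be the integer bound of Lemma~\ref{unsucc}, and choose
$C_3$ so that $(U+1)\Lambda^{-C_3}\le\beta$. By Lemmas~\ref{cutcost}
and~\ref{unsucc}, with probability at least $1-\beta$, those of the first $U+1$
calls to \CUT\ that take place all return cuts at the stated cost. There are
then at most $U$ calls, and $\K\subseteq\TR_k$ throughout. A successful
iteration decreases the true value of $f$ by at least $\eta$, and needs two new
evaluations. This gives the count, and \eqref{final} follows from the
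termination test. For the last statement, use Lemma~\ref{cutcost}(ii) in place
of \CUT.
\end{proof}

\subsection{The complexity bound in unknown variables}

Fix $q\le p$, $\epsilon\in(0,1]^q$ and $L\ge1$. We say that a change of
variables is \emph{$L$-regular} if, for $g=f\circ\Phi$, the derivatives
$\nabla^pg$ and $\nabla^jg$, $2\le j\le q$, are $L$-Lipschitz in the norm
$\|\cdot\|$ on every segment in $\mathcal U$. Let $\pi_j=j(p+1)/p$. If attention
is restricted to norms given by an inner product, $\pi_2$ may be reduced to
$(p+1)/(p-1)$. For a sufficiently small $c_*\in(0,1]$, depending only on $p$,
define
\begin{equation}\label{choice}
\hL=2^r\sqrt N\,L,\qquad
\delta=c_*\min_{j\le q}\big(\epsilon_j/\hL\big)^{\pi_j/r},\qquad
\eta=\hL\,\delta^r .
\end{equation}
Note that $\eta\le1$, and hence that $\delta\le\frac12$.

\begin{theorem}\label{main}
Apply the \ALG\ algorithm with $\eta$ given by \eqref{choice}. With probability
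at least $1-\beta$, it terminates after at most
\begin{equation}\label{bound}
C\,\frac{f(x_0)-\flow}{\hL}\,\max_{j\le q}\Big(\frac{\hL}{\epsilon_j}\Big)^{\pi_j}+E
\end{equation}
evaluations, with $f(x_\eta)\le f(x_0)$, and the following statements hold
simultaneously for all $L$-regular changes of variables spanned by the
dictionary, with $u=\Phi^{-1}(x_\eta)$.
\begin{enumerate}
\item[(i)] $\phi_{g,p}^\delta(u)\le\epsilon_1\delta$. For $p=1$, this says that
$\nabla g(u)$ has dual norm at most $\epsilon_1$.
\item[(ii)] There is an $\epsilon$-approximate minimizer $\hat u$ of order $q$
of $g$ with $\|\hat u-u\|\le\delta/2$. It can be computed from $\Phi$, the norm
and the last derivative values, with no further evaluation.
\end{enumerate}
\end{theorem}

\begin{proof}
The count is that of Theorem~\ref{intrinsic}, whose conclusions we now assume.
The trajectories of $X_{\theta(v)}$ are the images under $\Phi$ of lines with
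velocity $v$. Thus $\rho(\theta(v))\le L\|v\|^r$ and
$\DT(x_\eta,\theta(v))=\DT_{g,p}(u,v)$. Together with \eqref{margin}, this shows
that, for $\|v\|\le\delta$,
\begin{equation}\label{facts}
\theta(v)\in\K,\qquad\theta(v)\text{ is feasible at }x_\eta,\qquad
|\DT(x_\eta,\theta(v))-\DT_{g,p}(u,v)|\le\eta .
\end{equation}
Nothing else about the linear map $\theta(\cdot)$ will be used.

Let $\overline T(v)=-\bDT(x_\eta,\theta(v))$, a polynomial of degree at most $p$
with $\overline T(0)=0$. By \eqref{acc}, \eqref{final} and \eqref{facts},
\[
\overline T(v)\ge-\gamma\eta\quad\text{and}\quad
|\overline T(v)+\DT_{g,p}(u,v)|\le2\eta\qquad\text{for }\|v\|\le\delta .
\]
Hence $\phi_{g,p}^\delta(u)\le(\gamma+2)\hL\delta^r$. Since
$\hL\delta^p\le c_*\epsilon_1$, this proves (i).

The function $e(v)=g(u+v)-g(u)-\overline T(v)$ is the sum of a Taylor remainder
and of a polynomial bounded by $2\eta$ on the ball of radius $\delta$. Apply
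Taylor's theorem to the first, and the Markov brothers' inequality on segments
of length $\delta/2$ to the second. For $\|v\|\le3\delta/4$, this gives
\begin{equation}\label{ebound}
|\nabla^je(v)[v']^j|\le C\hL\delta^{r-j}\|v'\|^j\qquad(1\le j\le\min(2,p)).
\end{equation}
Let $\hat v$ minimize $\overline T(v)+4\gamma\eta\|v\|^2/\delta^2$ on the ball of
radius $\delta$, and set $\hat u=u+\hat v$. Comparison with $v=0$ gives
$\|\hat v\|\le\delta/2$. The penalty term is $(8\gamma\eta/\delta)$-Lipschitz on
the ball, so the minimality of $\hat v$ and \eqref{ebound} imply that
\begin{equation}\label{slope}
g(\hat u+v')\ge g(\hat u)-C\hL\delta^p\|v'\|\qquad\text{for }\|v'\|\le\delta/4 .
\end{equation}
The dual norm of $\nabla g(\hat u)$ is thus at most
$C\hL\delta^p\le\epsilon_1$, which is \eqref{opt} for $j=1$.

For $2\le j\le q$, let $\lambda_j=\epsilon_j/\hL$ and
$\delta_j=\min(\delta/4,\lambda_j)$. By \eqref{slope} and Taylor's theorem,
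\[
\phi_{g,j}^{\delta_j}(\hat u)
\le C\hL\delta^p\delta_j+\frac{L\delta_j^{j+1}}{(j+1)!}
\le C\hL\delta^p\delta_j+\frac{\epsilon_j\delta_j^j}{2\,j!}.
\]
Now $\delta\le c_*\lambda_j^{j/p}$ and $j(p-j+1)\ge p$, so that
$\delta^p\le c_*\lambda_j^j$ and $\delta^{p-j+1}\le c_*\lambda_j$. For either
value of $\delta_j$ we obtain $\delta^p\le Cc_*\lambda_j\delta_j^{j-1}$, and
\eqref{opt} follows for small $c_*$.

Finally, let $j=2$ and suppose that the norm is given by an inner product. The
second-order necessary condition at $\hat v$ and \eqref{ebound} give
$\nabla^2g(\hat u)[v']^2\ge-C\hL\delta^{p-1}\|v'\|^2$. Therefore
$\phi_{g,2}^1(\hat u)\le C\hL\delta^{p-1}$. This is at most $\epsilon_2/2$ as
soon as $\delta\le c_*\lambda_2^{1/(p-1)}$, which justifies the smaller value of
$\pi_2$.
\end{proof}

The powers of the $\epsilon_j$ in \eqref{bound} are those of \cite{GT}. For
$q=1$, the first term is \eqref{classical} for $f\circ\Phi$, multiplied by
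$N^{1/(2p)}\le m^{(p+1)/(2p)}$. The conditioning $\kappa$ appears only in $E$.
For the function \eqref{example} on a sufficiently large fixed square, the six
affine vector fields of the plane form a suitable dictionary, and $M$ costs
only an additive power of $\log M$.

In fixed dimension, no finite-dimensional family needs to be specified.

\begin{corollary}\label{analytic}
Fix $n$, a closed cube containing $\Omega^+$, and a neighbourhood $\mathcal N$
of this cube in $\mathbb C^n$. Suppose that \textup{\textbf{f.D0pL}} holds with
constant $\kappa_0$. Consider all $L$-regular changes of variables whose
coordinate fields extend holomorphically to $\mathcal N$ and satisfy
\[
|\Xi_v|\le\kappa_0\|v\|\ \text{ on }\mathcal N,\qquad
|\Xi_v|\ge\|v\|/\kappa_0\ \text{ on }\Omega^+ .
\]
There is a dictionary for which, with probability at least $1-\beta$,
conclusions (i) and (ii) of Theorem~\ref{main} hold for all of them after at
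most
\[
C'\Big(\log\frac{2\kappa_0L}{\beta\min_j\epsilon_j}\Big)^{C'}
\Big(1+\frac{f(x_0)-\flow}{L}\max_{j\le q}\Big(\frac L{\epsilon_j}\Big)^{\pi_j}\Big)
\]
evaluations, where $C'$ depends only on $p$, $n$, the cube and $\mathcal N$.
\end{corollary}

\begin{proof}
Constants may here depend on the same data as $C'$. Take as dictionary the
coordinate vectors multiplied by the products of Chebyshev polynomials on the
cube, of degree at most $D$ in each variable. Then $m=n(D+1)^n$. Let
$X_{\theta(v)}$ be the truncated Chebyshev expansion of $\Xi_v$. By Bernstein's
classical estimate, applied in each variable, the coefficient of multi-degree
$\alpha$ is at most $C\kappa_0e^{-c|\alpha|}\|v\|$. The derivatives of the
Chebyshev polynomials grow only polynomially with the degree. Hence our
assumptions, and $|\theta(v)|\le\kappa\|v\|$, hold with $\kappa=C\kappa_0D^C$.
Moreover, the derivatives of orders $0$ to $r$ of $X_{\theta(v)}-\Xi_v$ are
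bounded by $\zeta\|v\|$, where $\zeta=C\kappa_0e^{-cD}$.

Both $N$ and $1/\eta$ are bounded by polynomials in $D$, $L$ and
$1/\min_j\epsilon_j$. If $D$ is a large multiple of
$\log(2\kappa_0L/\min_j\epsilon_j)$, then each quantity of the form
$C\kappa_0^C\zeta$ below is at most $\eta/(2\sqrt N)$.

It remains to verify \eqref{facts} for $\|v\|\le\delta\le\frac12$. For
$j\le p$, the function $X_{\theta(v)}^jf-\Xi_v^jf$ and its local Lipschitz
constant are bounded by $C\kappa_0^C\zeta$. This gives the third property.

The Lipschitz constant of a locally Lipschitz function along the trajectories
of a field is the supremum of the moduli of its Dini derivatives in the
direction of the field. Changing the function from $\Xi_v^pf$ to
$X_{\theta(v)}^pf$, and the field from $\Xi_v$ to $X_{\theta(v)}$, therefore
gives $\rho(\theta(v))\le L\delta^r+C\kappa_0^C\zeta\le\eta/\sqrt N$. This is
the first property.

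Finally, in the variables $u$ the trajectory of $X_{\theta(v)}$ has speed at
most $(1+\kappa_0\zeta)\|v\|\le1$, so that it is feasible by \eqref{margin}.
\end{proof}

\subsection{Limits on what can be achieved}

We finally show that the additive term cannot be dropped, and that
Corollary~\ref{analytic} has no analogue for finitely smooth fields. Given a
change of variables, call $x=\Phi(u)$ \emph{acceptable} if $f(x)\le f(x_0)$ and
either $\nabla g(u)$ has dual norm less than $\frac12$, or
$\phi_{g,p}^\delta(u)<\delta/2$ for some $\delta>0$. The point $x_\eta$ of
Theorem~\ref{main} is acceptable if $\epsilon_1<\frac12$. Our examples hide a
narrow valley, a device that goes back to Vavasis \cite{Vav}.

\begin{theorem}\label{lower}
Consider randomized algorithms that receive exact derivatives of all orders,
and that must return an acceptable point with probability at least $\frac12$.
In each of the following cases there is a family of problems, all with
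$f(x_0)-\flow\le1$ and a $C$-regular change of variables, on which every such
algorithm needs the stated number of evaluations in the worst case.
\begin{enumerate}
\item[(i)] For integers $n\ge2$ and $M\ge(2n)^4$: the change of variables is
linear (so that $m=n$), $\kappa=C(nM^2)^r$, and at least
$\frac12(n-1)\log_2M-1$ evaluations are needed.
\item[(ii)] For $n=2$ and integers $k\ge1$ and $M>8$: the region is
$\Omega=[-4,4]^2$, $\kappa=CM^{r(k+3)}$, $|\Xi_v|\ge\|v\|/\kappa$, the
derivatives of orders $0$ to $k$ of $\Xi_v$ are bounded independently of $M$
for $\|v\|\le1$, and at least $M$ evaluations are needed.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and
to $1$ on $[1,\infty)$. Let $B$ be smooth and compactly supported, with
$0\le B\le2$, $B(t)=1+t$ on $[0,\frac12]$, and $B<1$ outside $[0,2]$. For widths
$W_i\ge1$, set
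\[
g(u)=1-B(u_1)\Pi(u),\qquad\Pi(u)=\prod_{i=2}^n\big(1-\chi(|u_i|-W_i)\big).
\]
We use the $\ell_1$ norm, for which the derivatives of $g$ of orders up to $r$
are bounded by $C$. Let $f=g\circ\Phi^{-1}$, where in both cases $x_1=u_1$ and
$x_0=\Phi(0)=0$. Then $f(x_0)=0$ and $f\ge-1$.

Say that $x$ is \emph{inside} if $|u_i|\le W_i+1$ for all $i\ge2$. Near any
other point, $f$ is identically one. If $g(u)\le0$, then $u_1\in[0,2]$ and
$\Pi(u)\ge\frac12$. If also $u_1\le\frac12$, the Taylor polynomial of $g$ along
the first axis is linear, with slope at most $-\frac12$. \emph{An acceptable
point is therefore inside, and has $x_1\ge\frac12$.} By averaging, it is enough
to consider a deterministic algorithm applied to a random problem.

\medskip\noindent(i) Let $\Omega=\R^n$, $\sigma=1/(20M^2)$ and
$x_i=a_iu_1+\sigma u_i$ for $i\ge2$. Draw $a_i\in\{1/M,2/M,\dots,1\}$ and
$W_i\in\{2,4,\dots,2M\}$ independently and uniformly. The chain rule gives the
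stated $\kappa$. An inside point \emph{hits} $i$ if $W_i\le|u_i|\le W_i+1$. Near
an inside point, the factors of $\Pi$ that are not hit are identically one.

Suppose that the algorithm succeeds after $T$ evaluations. Record which of the
$T$ points are inside. For each $i$, record the first point that hits $i$, or
that there is none. Record also $a_i$ if $i$ is hit, and $W_i$ if it is not.
This record allows us to replay the run, since at a first hit the point and
$a_i$ determine $W_i$. The output then determines the remaining $a_i$, because
$|x_i-a_ix_1|\le3/(20M)$ and $x_1\ge\frac12$.

The algorithm thus succeeds on at most $2^T((T+1)M)^{n-1}$ of the $M^{2(n-1)}$
problems. If $T+1<\frac12(n-1)\log_2M$, then $T+1\le\sqrt M$ because
$M\ge(2n)^4$. The probability of success is then at most
$2^TM^{-(n-1)/2}<\frac12$.

\medskip\noindent(ii) Let $W_2=1$, $\sigma=M^{-k-3}$ and
$x_2=s(u_1)+\sigma u_2$, where
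\[
s(t)=M^{-k-1}\sum_{j=1}^Ma_j\,\chi(2Mt-j+1)
\]
and the $a_j$ are independent and uniform on $[0,1]$. The coordinate fields are
spanned by $(1,s'(x_1))$ and $(0,\sigma)$. The terms of $s'$ have supports with
disjoint interiors, and the stated bounds and \eqref{margin} follow directly.

Suppose that the algorithm makes $M-1$ evaluations, and regard its output as an
$M$-th point. Consider a fictitious run in which the $j$-th point receives the
true answer if $x_1<j/(2M)$, and the answer for the constant function one
otherwise. Its $j$-th answer depends only on $a_1,\dots,a_j$, so its $j$-th
point depends only on $a_1,\dots,a_{j-1}$. If this point has $x_1\ge j/(2M)$,
then $s(x_1)$ is $M^{-k-1}a_j$ plus terms independent of $a_j$. The point is
then inside with probability at most $4\sigma M^{k+1}=4/M^2$.

With probability at least $1-4/M>\frac12$, this happens for no $j\le M$. The
fictitious run is then the true one, and its output is not acceptable.
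\end{proof}

\section{Conclusions}

We have shown that the evaluation complexity of nonconvex minimization can be
made almost independent of the choice of variables, for every model degree and
optimality order, and with inexact evaluations. This holds for linear scalings,
for every family of nonlinear changes of variables spanned by a dictionary of
moderate size and, in fixed dimension, for all those with uniformly analytic
coordinate fields. The additive cost is polynomial in $m$ and $\log\kappa$. For
methods that return a point no worse than $x_0$, it cannot in general be less
than a multiple of $m\log\kappa$, and finitely smooth changes of variables cost
a power of $\kappa$.

Several questions are left open. We do not know whether the factor $\sqrt N$ in
$\hL$ is necessary. The degree of the polynomial \eqref{overhead} is large and
we have not tried to reduce it. For $p\ge2$, the last, evaluation-free
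correction from $u$ to $\hat u$ depends on the variables in which optimality is
measured. Finally, our results count evaluations only, and a tractable
replacement for the subproblem of Step~1 would be needed for a practical method.

\end{document}
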